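# A Reach and Race Algorithm for Acyclic Dynamic Programming Networks with Monotone Costs-to-Go

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate node pruning is usually governed by an error tolerance. We ask instead how many partial solutions must be kept at one time. We consider acyclic networks with nonnegative costs and nonincreasing optimal costs-to-go, and algorithms that expand nodes in topological order while keeping at most $w$ partial paths. For out-degree at most $d\ge2$, the best achievable worst-case expected relative error is $\Theta(d/w)$. This bound is attained by a randomized algorithm, *Reach and Race*, and does not depend on the size, depth, or costs of the network. Randomization is essential: for fixed $w$ and a known depth bound $H$, the best deterministic approximation ratio is $\Theta(H^{1/(w+1)})$, even at out-degree $w+1$. When only the depth is bounded, $\Theta(\varepsilon^{-1}\log(H/\varepsilon))$ paths are necessary and sufficient for a small relative error $\varepsilon$, with or without randomization. We close with an application to capacity expansion.

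**Keywords:** Dynamic Programming Networks, Shortest Path Problem, Pruning, Beam Search

## 1 Introduction

The Reach and Bound algorithm of Bailey, Smith, and Alden [3] solves networks with monotone costs-to-go approximately in one forward pass. Its error bound is a sum over all pruning steps, and it places no limit on the number of partial solutions awaiting expansion. We impose such a limit, $w$, and ask for the least error that any forward pruning rule can guarantee on these networks. One might expect the error to grow with the length of the network, since pruning may be forced at every step. In Section 3, we show that with randomization it does not: for out-degree $d\ge2$, the optimal expected relative error is $\Theta(d/w)$. In Section 4, we show that deterministic rules do depend on the depth, and we determine this dependence for fixed widths and for small errors. Section 5 applies the results to single location capacity expansion.

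## 2 Pruning to a Fixed Width

Consider a network with nodes $0,1,\ldots,n$, in which each arc $(i,j)$ has $i<j$ and cost $c_{ij}\ge0$. Every node other than $n$ has an outgoing arc. We use the following notation.

- $g(i)$ is the cost of an optimal path from $i$ to $n$, and $f^*=g(0)$.
- The *out-degree* is the largest number of arcs leaving a node.
- The *depth* is the largest number of arcs on a path from node 0.
- An arc $(i,j)$ is *tight* if $c_{ij}=g(i)-g(j)$. Every node other than $n$ has a tight arc.

All networks below satisfy the assumption of [3]:

**(A1)** If $i<j$, then $g(j)\le g(i)$.

A *reaching algorithm of width $w$* maintains a list of *entries*, which are paths from node 0 with distinct end nodes. It starts with the trivial path. Each iteration removes the entry with the lowest end node $x$. If $x=n$, that path is returned. Otherwise $x$ is *expanded*: the algorithm reads the arcs leaving $x$, adds any one-arc extensions of the path, and prunes the list to between 1 and $w$ entries.

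The algorithm sees node numbers and knows $n$ and the relevant bound on out-degree or depth. It has *ratio* $\rho$ on a class of networks if its expected cost is at most $\rho f^*$ on each of them. Width counts only retained paths, so our lower bounds allow unlimited computation and a complete record of all arcs read.

Denardo and Fox [6] studied exact pruning in reaching, and Bailey et al. [3] added an error to each pruning step. The trimming schemes of Woeginger [13] and the approximation sets of Halman et al. [7] divide the error among the stages of a dynamic program. They need structure only within a stage, but their bounds on the number of states kept per stage grow at least linearly with the number of stages. Beam search fixes that number in advance. Lemons et al. [8] made its solution cost monotone in the width, without an approximation ratio. Alekhnovich et al. [2] and Pena and Borodin [10] treated width as a resource in lower bounds for other problems. We know of no earlier tradeoff between width and error under A1.

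At width one, our problem resembles the parking permit problem of Meyerson [9], whose bounds were sharpened by Coester and Turoczy [4]. There every permit is always on sale, and the randomized ratio is logarithmic in the number of permit types. Here an arc that is passed up may never reappear, and the ratio turns out to be linear in $d$. Our lower bounds borrow Meyerson's use of nested scales. Choosing moves at rates inversely proportional to cost comes from the Harmonic rule of Raghavan and Snir [11]. Restarting from the most advanced trial is in the spirit of Aldous and Vazirani [1]. The rounding in Section 4.2 resembles the exponential histograms of Datar et al. [5].

## 3 Reach and Race

We interpret cost as time and let up to $w$ arcs be traversed simultaneously. An arc of cost $c$ launched at time $s$ is a *flight*, and it *lands* at time $s+c$ unless it is discarded first. There are $w$ *slots*, each holding at most one flight. The out-degree is at most $d$.

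### 3.1 Reach and Race Algorithm

1. Set the clock to 0 and the current node to $x=0$. All slots are empty.
2. While $x$ has a zero-cost arc, move $x$ along it. If $x=n$, stop.
3. Run the clock. Each arc $(x,y)$ is proposed to each slot by an independent Poisson process of rate $1/(4dc_{xy})$. The slot accepts if it is empty or holds a flight of cost less than $c_{xy}$. On acceptance, the arc is launched and any old flight in the slot is discarded.
4. When a flight lands, empty its slot. If its head $y$ exceeds $x$, set $x=y$ and go to Step 2. Otherwise continue Step 3.

No new arcs are read while $x$ is unchanged, so this period can be simulated when $x$ is expanded. Each slot accepts at most $d$ flights during it. When $x$ changes, we keep the path to $x$ and one cheapest path to each head beyond $x$ of a flight in the air. Flights that have been passed remain only as timers. The slot of the flight that just landed is empty, so this is a reaching algorithm of width $w$.

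The path to $x$ never costs more than the clock reading. It therefore suffices to bound the time $\tau$ at which the algorithm stops.

This time has finite mean. To see this, consider three consecutive periods, each as long as the largest arc cost. If the first slot receives no proposal, one proposal, and no proposal in these periods, then $x$ advances. Thus from any state $x$ advances within a fixed time with probability bounded away from zero, and it advances at most $n$ times.

For the analysis, the clock continues after $\tau$ with no further launches.

#### 3.1.1 Availability of Slots

A flight of cost $c$ launched at time $s$ makes its slot *hot* during $[s,s+2c)$, even if the flight is discarded. Let $Z(t)$ be the number of slots that are not hot at time $t$. These slots are empty. The next lemma shows that they are seldom scarce.

**Lemma 1** *For every stopping time $\sigma$ with finite mean,*

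$$E\int_0^\sigma Z(t)\,dt\ge\frac w2E\sigma\qquad\text{and}\qquad E\int_0^\sigma\frac{dt}{1+Z(t)}\le\frac{2E\sigma}{w+1}.$$

**Proof.** The total hot time before $\sigma$ is at most the sum of $2c$ over the flights launched by then. This sum grows at expected rate at most $w\sum_y 2c_{xy}/(4dc_{xy})\le w/2$, which gives the first inequality.

For $u\ge t$, let $Z_t(u)$ count the slots that are not made hot at time $u$ by any flight launched by time $t$. Then $Z_t(u)$ is nondecreasing in $u$, and $Z_t(t)=Z(t)$. Define

$$\Psi(t)=\int_t^\infty\left(\frac1{1+Z_t(u)}-\frac1{1+w}\right)du.$$

This process is bounded and nonnegative, with $\Psi(0)=0$. Between launches its derivative is $1/(1+w)-1/(1+Z(t))$.

A launch of cost $c$ changes the integrand only for $u\in[t,t+2c)$. Write $z=Z_t(u)$. The increase is $1/(z(1+z))$ if the slot is one of the $z$ slots counted, and is zero otherwise. Summed over the slots, the possible jumps of $\Psi$ therefore total at most $2c/(1+Z(t))$. Multiplying by the rate $1/(4dc)$ and summing over at most $d$ arcs, we obtain

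$$0\le E\Psi(\sigma)\le E\int_0^\sigma\left(\frac1{1+w}-\frac1{2(1+Z(t))}\right)dt.\qquad\square$$

#### 3.1.2 Bounding the Error

Designate one tight arc at each node, and call flights along these arcs *tight*. For $t<\tau$, let $W(t)$ be the number of slots that would accept the current designated arc just before time $t$. Then $W\ge Z$ at almost all times.

A flight of cost $c$ is discarded only for a more expensive arc, hence at rate at most $1/(4c)$. For the analysis, we also mark it *spoiled* at whatever additional rate makes the total exactly $1/(4c)$. Marking does not affect the algorithm. A flight *succeeds* if it lands unspoiled, and otherwise it *fails*.

Given the history, consider any set of unspoiled flights in the air. They fail at fixed rates and never simultaneously, so the probability that all succeed is the product of their individual probabilities. Their outcomes are thus conditionally independent. A new flight succeeds with probability $e^{-1/4}$.

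Go through the tight flights in order of launch. *Count* a flight if it succeeds and is launched no earlier than the landing of the previously counted flight, if any. A time is *covered* if a counted flight is then in the air. Let $U$ be the set of uncovered times in $[0,\tau)$.

Each counted flight starts at or beyond the head of the previous one. By A1 and tightness, their costs telescope:

$$\sum_{\text{counted}}c\le f^*,\qquad\text{so}\qquad\tau\le f^*+|U|.\tag{1}$$

**Lemma 2** *Let $\beta=4e^{1/4}d$, and let $a(t)\ge0$ be bounded and determined by the history before $t$. Writing $s$ and $c$ for the launch time and cost of a flight,*

$$E\int_Ua(t)W(t)\,dt\le\beta\,E\sum_{\text{counted}}a(s)\,c.$$

**Proof.** Call an unspoiled tight flight in the air just before $t$ *eligible* if it would be counted were it the only flight then in the air to succeed. The history determines which flights are eligible. If some eligible flight succeeds, the first such flight is counted. Otherwise no flight then in the air is counted. Hence the conditional probability $\pi(t)$ that $t$ is uncovered is the probability that all eligible flights fail.

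A tight flight launched at $t$ is counted if it succeeds and all previously eligible flights fail. Its launch may discard one of them, but leaves the chances of the others unchanged. By conditional independence, it is counted with probability at least $e^{-1/4}\pi(t)$.

Tight flights are launched at rate $W(t)/(4dc)$, where $c$ is the cost of the designated arc. Therefore

$$E\sum_{\text{counted}}a(s)c\ \ge\ \frac1\beta E\int_0^\tau a(t)W(t)\pi(t)\,dt\ =\ \frac1\beta E\int_Ua(t)W(t)\,dt.\qquad\square$$

**Proposition 1** *For every $w\ge1$, Reach and Race has ratio at most $1+36d/w$ on networks satisfying A1 with out-degree at most $d$.*

**Proof.** Let $b=2\beta/w$. By Lemma 1, inequality (1), and Lemma 2 with $a=1$,

$$\frac w2E\tau\le E\int_0^\tau Z\,dt\le wf^*+E\int_UW\,dt\le(w+\beta)f^*.$$

Hence

$$E\tau\le(2+b)f^*.\tag{2}$$

Next consider a counted flight with launch time $s$ and cost $c$. Each of the $w-W(s)$ slots that would have refused it holds a flight of cost $c'\ge c$, launched no earlier than $s-c'$. These slots are hot throughout $[s,s+c)$, as is the slot of the counted flight. Thus $1+Z(t)\le W(s)$ on this interval, and

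$$\frac c{W(s)}\le\int_s^{s+c}\frac{dt}{1+Z(t)}.$$

Apply Lemma 2 with $a=1/W$ where $W\ge1$ and $a=0$ elsewhere. The expected uncovered time with $W\ge1$ is then at most $\beta$ times the expected integral of $1/(1+Z)$ over the covered times. At uncovered times with $W=0$, we have $1/(1+Z)=1$. All counted flights land by time $\tau+f^*$, so Lemma 1 and (2) give

$$E|U|\le\beta\,E\int_0^{\tau+f^*}\frac{dt}{1+Z(t)}\le b(E\tau+f^*)\le b(3+b)f^*.$$

By (1) and (2), the relative error is at most $\min\{1+b,\ b(3+b)\}$. Using the first term when $b\ge1/2$ and the second otherwise, this is at most $3.5b<36d/w$. $\square$

### 3.2 Optimality of the Error Bound

Following Yao [14], we construct random networks on which every deterministic algorithm has expected cost at least $\rho Ef^*$. No randomized algorithm can then have ratio below $\rho$.

The constructions specify only the order of the nodes, and we number them so as to reveal nothing more. Name the origin 0 and the destination 1, and scan the nodes in increasing order. Name each newly seen head by the midpoint of its neighbors among the nodes already named. The names visible from nodes up to $x$ then depend only on the relative order of the endpoints of their arcs. Finally, multiply all names by a power of two, common to all networks in the distribution, that makes them integers. Each unused integer becomes an unreachable node with a zero-cost arc to the next integer. This preserves A1, the out-degree, and the depth.

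We say that an entry is *alive at* node $y$ if it is on the list after the last iteration that expands a node at or before $y$. At most $w$ entries are alive at any node.

#### 3.2.1 Large Widths

**Lemma 3** *Let $K\ge1$ and $q\ge2$ be integers. On networks satisfying A1 with out-degree at most $K+1$ and depth at most $q4^{K+1}$, every reaching algorithm of width $w\le Kq/32$ has ratio at least $1+1/(128q)$.*

**Proof.** Place nodes at positions $0,\ldots,M$, where $M=q4^{K+1}$, and join consecutive positions by arcs of cost 1.

For each *scale* $s\in\{4,4^2,\ldots,4^K\}$ and each multiple $a$ of $s$ in $[0,M/2)$, create an *offer*. It *wins* independently with probability $p=1/(8Kq)$. Its head is

$$z=\begin{cases}a+qs+3s/4&\text{if it wins,}\\ a+qs+s/4&\text{otherwise.}\end{cases}$$

Every node in $[a,a+s/2)$ receives an arc to $z$ of cost $qs+s/4$. The out-degree is at most $K+1$.

For every arc $(x,z)$, node $x+1$ can reach $z$ at no greater cost, by the same offer or by unit arcs. Taking the arc to be tight proves A1.

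The *saving* of an arc $(x,z)$ is $z-x-c_{xz}$, and a path from 0 to $M$ costs $M$ minus its total saving. A losing offer has no positive saving. A winning offer saves at most $s/2$, with equality from node $a$.

*The optimal path.* The span $[a,a+(q+1)s]$ of an offer meets at most $2q+3\le4q$ spans of each equal or larger scale. With probability at least $p(1-4qKp)=p/2$, the offer wins and none of the other such offers does. Offers with this property have disjoint spans, so one path can use them all. Each scale has $M/(2s)$ offers, and hence

$$M-Ef^*\ge KpM/8=M/(64q).$$

*The algorithm.* Call an offer *held* if an entry ending in one of its arcs is alive at $a+qs/2$. Every offer used by the returned path is held.

Among the arcs leaving nodes up to $a+qs/2$, only those of this offer end in the open interval $(a+qs,\,a+qs+s)$. Indeed, unit arcs and smaller offers end at or before $a+qs$, larger offers end at multiples of $s$, and other offers of scale $s$ end in other such intervals. Changing the outcome of this offer therefore changes nothing seen so far. It follows that being held is independent of winning.

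The entry of a held offer is alive at all nodes from $a+s/2$ to $a+qs/2$, which number at least $qs/4$. Thus $\sum_{\text{held}}qs/4\le wM$. The expected saving of the algorithm is at most

$$p\,E\sum_{\text{held}}\frac s2\le\frac{2pwM}q\le\frac M{128q}.$$

Its expected cost exceeds $Ef^*$ by at least $M/(128q)\ge Ef^*/(128q)$. $\square$

#### 3.2.2 Small Widths

To force a large ratio, we let a winning arc pass over copies of a smaller hard network.

**Lemma 4** *Let $K\ge1$ be an integer. On networks satisfying A1 with out-degree at most $K+1$, every reaching algorithm of width $w$ has ratio at least $K/(300w)$.*

**Proof.** We build random networks $\mathcal N_0,\ldots,\mathcal N_K$. In $\mathcal N_k$, consecutive nodes are joined by a path with $L_k$ unit arcs, its other arcs having cost zero. The optimal cost is $M_k$. Neither number is random. The network $\mathcal N_0$ is a single unit arc.

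*Construction.* Let $\rho_k=L_k/M_k\ge1$, $q=\lceil2\rho_k\rceil$, and $T=12wq$. The network $\mathcal N_{k+1}$ consists of $2KT$ *trials* in series, followed by a new last node. A trial consists, in order, of

- a copy $A$ of $\mathcal N_k$;
- a copy $B$ of $\mathcal N_k$;
- $q$ further copies, present only if the trial *wins*;
- a final node $z$.

All copies are independent, and successive pieces are joined by zero-cost arcs. Every node of $A$ receives a *long arc* to $z$ of cost $(q+1)M_k$. Each level adds at most one to the out-degree.

Each trial tosses a coin with heads probability $1/T$. It wins on heads if fewer than $K$ earlier trials of this series have won. It is also *forced* to win if the number of trials left, including itself, equals the number of wins still missing from $K$. Exactly $K$ trials therefore win.

A forced win requires fewer than $K$ heads among the first $2KT-K$ coins. That count has mean at least $3K/2$ and variance at most $2K$, so by Chebyshev's inequality this has probability at most $8/K$. The expected number of forced wins in a series is at most 8.

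*Costs-to-go.* The distance from the first node of $B$ to $z$ is $D=M_k$ in a losing trial and $D=(q+1)M_k$ in a winning trial. From $x\in A$, the distance to $z$ is

$$\min\{(q+1)M_k,\ g_A(x)+D\},$$

where $g_A$ is the cost-to-go within $A$. This is nonincreasing in $x$ and at least $D$, so A1 holds by induction. A losing trial has optimal cost $2M_k$, and a winning trial has optimal cost $(q+1)M_k$. Hence

$$L_{k+1}=K(4T+q)L_k,\qquad M_{k+1}=K(4T+q-1)M_k.$$

Since $q\le3\rho_k$, we have $\rho_{k+1}-\rho_k=\rho_k/(4T+q-1)\ge1/(147w)$. Thus $\rho_K\ge K/(147w)$.

*The algorithm.* The saving of a long arc is the number of unit arcs it passes, minus its cost. A path through $\mathcal N_K$ costs $L_K$ minus its total saving. For a trial built from $\mathcal N_k$, the saving is at most $2L_k-(q+1)M_k<0$ if it loses, and at most $(q+2)L_k\le2qL_k$ if it wins.

There are $L_K/L_{k+1}\le L_K/(4KTL_k)$ copies of $\mathcal N_{k+1}$ in $\mathcal N_K$. Forced wins at this level therefore save at most $4qL_K/(KT)\le L_K/(3K)$ in expectation. Over all levels they save at most $L_K/3$.

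Call a trial *held* if an entry ending in one of its long arcs is alive at the next-to-last node of $B$. Every trial whose long arc is used is held. Its entry is alive at the tails of all $L_k$ unit arcs of $B$. Summing over trials of all levels gives $\sum_{\text{held}}L_k\le wL_K$.

Generate the network from left to right, tossing the coin of a trial on reaching the last node of its copy $B$. Arcs from earlier nodes that pass this point end at the final nodes of unfinished trials. Their costs and order are already fixed. Whether the trial is held is thus decided before its coin is tossed, and unforced wins save at most

$$E\sum_{\text{held}}\frac{2qL_k}T=\frac1{6w}E\sum_{\text{held}}L_k\le\frac{L_K}6$$

in expectation. The expected cost is at least $L_K/2=\rho_Kf^*/2$. $\square$

**Proposition 2** *There is an absolute constant $\gamma>0$ such that, for all $d\ge2$ and $w\ge1$, the optimal ratio of a randomized reaching algorithm of width $w$, on networks satisfying A1 with out-degree at most $d$, lies between $1+\gamma d/w$ and $1+36d/w$.*

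**Proof.** The upper bound is Proposition 1. Let $K=d-1\ge d/2$. If $w\le K/600$, Lemma 4 gives ratio at least $K/(300w)\ge1+K/(600w)$. Otherwise apply Lemma 3 with $q=\max\{2,\lceil32w/K\rceil\}\le1232w/K$. $\square$

## 4 Deterministic Pruning

We now assume a known depth bound $H\ge2$. Both algorithms in this section attach to each entry a *label*, which is a rounded version of its cost. After each expansion they apply *standard pruning*: an entry is removed if another remaining entry has an end node at least as high and a label at most as large. Labels then increase strictly along the list, so the expanded entry has the least label. Extensions never have smaller labels, so the least label never decreases unless it is explicitly reset.

### 4.1 Fixed Widths

At out-degree $w+1$, Reach and Race has ratio at most 73. No deterministic algorithm of the same width has a bounded ratio.

**Proposition 3** *On networks satisfying A1 with depth at most $H$, some deterministic reaching algorithm of width $w$ has ratio $O(wH^{1/(w+1)})$. Every deterministic reaching algorithm of width $w$ has ratio at least*

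$$\frac1e\left\lfloor\frac{H^{1/(w+1)}}{w+1}\right\rfloor,$$

*even if the out-degree is at most $w+1$.*

**Proof.** *Upper bound.* Let $R=\lceil H^{1/(w+1)}\rceil$. Follow zero-cost arcs until reaching $n$ or a node whose cheapest arc has cost $B>0$. In the latter case $B\le f^*$, and we proceed in phases. A phase starts with a single entry of label 0 and sets $u=B/R^w$. A node with label $t$ is expanded by the first applicable rule below.

1. If $t>RB$ or all its arcs cost more than $B$, double $B$ and start a new phase from this entry alone.
2. If some arc costs at most $u$, extend by one such arc only, keeping label $t$.
3. Extend by every arc of cost at most $B$. An arc with cost in $(uR^{k-1},uR^k]$, where $1\le k\le w$, receives as its label the least multiple of $uR^k$ greater than $t$.

After rule 3, every label, old or new, is the least multiple of some $uR^k$ greater than $t$. Standard pruning thus leaves at most $w$ entries. The other rules do not lengthen the list.

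Suppose $B\ge f^*$. Every tight arc then costs at most $B$, and rule 3 raises the label by at most $R$ times the arc cost. By A1, some entry with end node $y$ and label $\lambda$ always satisfies $\lambda+Rg(y)\le Rf^*$. Rule 1 therefore never applies. The last value of $B$ is at most $2f^*$, and all its values sum to at most $4f^*$.

Within a phase, labels are at most $(R+1)B$. On any path, the arcs with a given $k$ receive distinct positive multiples of $uR^k$ as labels, so together they cost at most $(R+1)B$. Arcs taken by rule 2 cost at most $Hu\le RB$ in total. The ratio is at most $4(w(R+1)+R)$.

*Lower bound.* Let $r=\lfloor H^{1/(w+1)}/(w+1)\rfloor$, which we may assume is positive. Now set $R=(w+1)r$ and $M=R^w$, so that $H-1\ge rM$.

We build the network as the algorithm runs. The number of nodes is bounded in advance, so they can be numbered by midpoints as in Section 3.2. Each node receives an integer *height*, nondecreasing along the order, from 0 at the origin to $M$ at the destination. Every arc will cost at least its gain in height, with equality for some arc at each node other than the destination. Then $g$ equals $M$ minus height, A1 holds, and $f^*=M$.

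For $0\le y<M$ and $0\le k\le w$, let $m_k(y)$ be the least multiple of $R^k$ greater than $y$, and let $m_{-1}(y)=y$. Call $y$ *regular* if all its $w$ base-$R$ digits are less than $R-r$. For regular $y$ and $k\ge1$,

$$m_k(y)-y>rR^{k-1}\ge r\,(m_{k-1}(y)-y).\tag{3}$$

When a node of height $y$ is expanded, use the first applicable case.

(a) If $y=M$ or the path to the node has $H-1$ arcs, give it one arc to the destination, of cost $M-y$.

(b) If $y$ is not regular, choose $k$ such that its digit for $R^{k-1}$ is at least $R-r$. Give it one arc of cost $m_k(y)-y$ to a new node of height $m_k(y)$, placed consistently with the heights. No integer in $[y,m_k(y))$ is regular.

(c) Give it arcs to new nodes $z_0<\cdots<z_w$, where the arc to $z_k$ costs $m_k(y)-y$. Place $z_k$ after all old nodes of height at most $m_{k-1}(y)$ and before all those of height at least $m_k(y)$. Once the algorithm has pruned, give $z_k$ height $m_{k-1}(y)$ if it was kept and height $m_k(y)$ otherwise.

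Case (c) preserves the order of heights. Every old height above $y$ has the form $m_j(y')$ with $y'\le y$, and hence equals $m_j(y)$. So none lies strictly between $m_{k-1}(y)$ and $m_k(y)$. Also, at least one of the $w+1$ new nodes is pruned, and its arc supplies the required equality. At the end, give each unexpanded node other than the destination an arc as in (a).

If the returned path uses (a) because of the depth limit, it has $H-1$ earlier arcs of cost at least 1, so it costs at least $rM$. Otherwise, it crosses each interval $[y,y+1]$ with $y$ regular on an arc kept in case (c). By (3), such an arc costs at least $r$ times its gain in height. There are $(R-r)^w\ge M/e$ regular values, so the path costs at least $rM/e$. $\square$

### 4.2 Small Errors

Without a bound on the out-degree, randomization reduces the width needed for a small error by at most a constant factor. That width does not depend on the range of the costs.

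**Proposition 4** *Let $H\ge2$ and $0<\varepsilon\le1/512$. On networks satisfying A1 with depth at most $H$ and arbitrary out-degree, the least width at which a reaching algorithm has ratio $1+\varepsilon$ is $\Theta(\varepsilon^{-1}\log(H/\varepsilon))$, for both deterministic and randomized algorithms.*

**Proof.** *Upper bound.* Let $\delta=\varepsilon/7$ and give the origin label 0. Expand a node with label $t$ and cheapest arc cost $c_0$ as follows.

1. If $c_0\le\delta t/H$, extend by a cheapest arc only, keep label $t$, and skip the other steps.
2. If $t\le\delta c_0$, prune all other entries.
3. Extend by each arc of cost $c\le(t+c_0)/\delta$. If $2^k\le c<2^{k+1}$ with $k$ an integer, the new label is $t+c$ rounded up to a multiple of $\delta2^k$.

Call an entry with end node $y$ and label $\lambda$ *good* if

$$\lambda+(1+\delta)g(y)\le(1+3\delta)f^*.$$

By A1, every entry with $\lambda\le2\delta f^*$ is good. We claim that the list always contains a good entry. Standard pruning preserves this. If Step 2 prunes, then $t\le\delta c_0\le\delta f^*$, so the expanded entry is good.

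It remains to show that a good entry has a good extension. In Step 1 this follows from A1. In Step 3 the label rises by at most $(1+\delta)c$, so a tight arc gives a good extension if one is used. If none is used, then $t+c_0<\delta f^*$, and the cheapest extension has label at most $2\delta f^*$. This proves the claim.

The returned entry is the only one left, so its label $\lambda$ is at most $(1+3\delta)f^*$. The arcs taken in Step 1 add at most $H\cdot\delta\lambda/H$ to its cost. The cost is thus at most $(1+\delta)(1+3\delta)f^*\le(1+\varepsilon)f^*$.

To bound the width, let $t$ be the least label on the list. Any larger label $\lambda$ was created in Step 3, by an arc of cost $c$ from a node with label $t'\le t$ and cheapest cost $c_0'$. Since Step 1 did not apply,

$$t<\lambda\le t'+2c\le3Hc/\delta.$$

If Step 2 applied there, then $t\ge t'+c_0'$, so $c\le t/\delta$. If not, then $c_0'<t'/\delta$, so $c\le2t/\delta^2$. Only $O(\log(H/\delta))$ values of $k$ are therefore possible. For each of them, $\lambda$ is one of the $O(1/\delta)$ multiples of $\delta2^k$ in $(t,t+2^{k+2}]$.

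*Lower bound.* If $H\ge\varepsilon^{-2}$, apply Lemma 3 with $q=\lfloor1/(256\varepsilon)\rfloor$ and $K=\lfloor\log_4(H/q)\rfloor-1$. Ratio $1+\varepsilon$ requires $w>Kq/32$, and $K\ge\log_4(\varepsilon H)\ge\frac13\log_4(H/\varepsilon)$.

If $H<\varepsilon^{-2}$, let $\eta=2\varepsilon$ and $N=\lceil\eta^{-1}\ln(1/\eta)\rceil$. Join the origin to nodes $i=1,\ldots,N$ at costs $c_i=(1+\eta)^i$. For a hidden index $J$, join $i$ to the destination at cost $c_J$ if $i<J$, and at cost zero otherwise. Then A1 holds and $f^*=c_J$.

Since $c_1\ge\eta c_N$, every path avoiding $J$ costs at least $(1+\eta)f^*$. The first iteration does not depend on $J$, so some $J$ survives it with probability at most $w/N$. Ratio $1+\varepsilon$ therefore requires $w\ge N/2=\Omega(\varepsilon^{-1}\log(H/\varepsilon))$. $\square$

## 5 Application to Single Location Capacity Expansion

In the finite horizon problem of [3, 12], there are $m$ facility types with integer capacities $X_l>0$ and costs $F_l>0$. Let node $x$ represent the capacity installed so far, and let $t(x)$ be the time at which a nondecreasing demand exhausts it. Let $n$ be the least integer capacity that lasts through the horizon. At interest rate $r\ge0$, facility $l$ gives an arc from $x$ to $\min\{x+X_l,n\}$ of cost $F_le^{-rt(x)}$.

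A sequence of facilities that is feasible from one node is also feasible from any higher node, and each facility is then installed no earlier. Hence A1 holds.

The out-degree is at most $m$. By Proposition 1, keeping $\lceil36m/\varepsilon\rceil$ partial installation plans gives expected cost at most $(1+\varepsilon)f^*$, whatever the horizon, demand curve, interest rate, and facility data.

When there are many facility types, Proposition 4 applies with $H=\max\{2,\lceil n/\min_lX_l\rceil\}$. It gives a deterministic guarantee with a width that does not depend on $m$. Our lower bounds concern general networks satisfying A1, and this special family may admit smaller widths.

## 6 Conclusions

When costs-to-go are monotone, forward pruning errors need not accumulate. On networks of out-degree at most $d\ge2$, Reach and Race keeps $w$ partial solutions and has expected relative error $O(d/w)$ at any depth, and no reaching algorithm improves on this order. Deterministic pruning of fixed width $w$ instead has worst-case ratio $\Theta(H^{1/(w+1)})$ once the out-degree exceeds $w$.

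These results bound the number of solutions kept, not the number of nodes expanded. We have not optimized the constants or tested the algorithms computationally. The best deterministic ratio for out-degree between 2 and $w$ remains open.
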